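\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Dg}{\Delta_\gamma}

\begin{document}

\title{Convergence Rates for the Modified Equation of Asynchronous Stochastic Gradient Descent with Dissipative Nonconvex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic modified equation of asynchronous stochastic gradient descent (ASGD) with learning rate $\eta$, expected staleness $N$ and constant isotropic noise of size $\Sigma$, in the range $N\eta\ge1$, $N\eta^2\Sigma^2\le2$. The loss is smooth and dissipative with Lipschitz gradient; it need not be convex or close to a quadratic. For real-analytic losses we prove that the law of the parameter approaches its steady state within $N\exp(C/(N\eta^2\Sigma^2))$ updates. A lower bound of the same form holds when there are two nondegenerate local minima. Thus staleness divides the Arrhenius exponent of serial SGD by a factor of order $N\eta$. The constant $C$ depends on the dimension and the loss, but it does not grow when the loss, and with it every barrier, is multiplied by a large number. Without analyticity the convergence time grows at most polynomially in that number. For analytic losses, Gaussian gradient noise and $N^{-1}\ll\eta\ll N^{-3/4}$, the upper bound carries over to the discrete algorithm as $N\to\infty$ with $N\eta^2\Sigma^2$ fixed.
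\end{abstract}

\section{Introduction}

Large models are trained on many processors at once, usually by a parallel form of stochastic gradient descent (SGD). In asynchronous SGD (ASGD), each worker reads the shared parameter, computes a stochastic gradient, and applies it without waiting for the others. No worker is idle, but the gradients are stale when they arrive. A basic question is what this staleness does to the speed of convergence.

Much of the literature treats the question with the tools of optimization. The works \cite{recht,mishchenko,koloskova} bound the loss or its gradient and identify regimes in which the delay does little harm, and \cite{mitliagkas} shows that geometric delays act on average like momentum. For a nonconvex loss, such results concern the approach to a critical point. They do not describe the passage from one local minimum to another.

Stochastic modified equations \cite{li} give access to this long-time behavior. An, Lu and Ying \cite{an} derived a modified equation for ASGD. It resembles the kinetic Langevin equation, except that the noise acts on the position while the friction acts on the velocity. As a result, no formula is known for its steady state. Zhu and Ying \cite{zhu} studied its convergence when the loss is a small perturbation of a quadratic function. They concluded that, once the learning rate exceeds a threshold of order $1/N$, where $N$ is the expected staleness, convergence takes of order $N$ updates. Longer delays then mean slower convergence.

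This paper treats the same equation with no smallness or convexity assumption. We allow the dissipative losses that are standard in nonconvex Langevin analysis \cite{rrt}. The answer is governed by the length
\[
 \ell=\eta\Sigma\sqrt{N/2},
\]
which measures how far the gradient noise moves the parameter during one delay. There are two obstacles. First, the quantitative hypocoercivity estimates in \cite{dms,arnold,cao,fan,lu} rely on an explicit invariant measure, and here there is none. Second, for long delays the process follows a Hamiltonian flow, possibly a chaotic one, for many periods before the friction or the noise is felt. Estimates that compare nearby trajectories lose a factor exponential in the number of periods. Small-noise asymptotics \cite{fw} keep the drift fixed and give no uniformity in this number. Our estimates use only quantities that are insensitive to the speed of the flow. For $N\eta\ge1$ and $\ell\le1$ we obtain the following.
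\begin{itemize}
\item For a real-analytic dissipative loss with Lipschitz gradient, the modified equation converges within $Ne^{C/\ell^2}$ updates. With two nondegenerate local minima it needs at least $cNe^{c/\ell^2}$ updates. At a fixed learning rate, longer delays can therefore make convergence exponentially faster. See Remark \ref{rmk:stale}.
\item The upper bound is unchanged when the loss is multiplied by any $A\ge1$. For smooth losses that are not analytic, the time is at most polynomial in $A$. See Remark \ref{rmk:height}.
\item With Gaussian gradient noise and $N^{-1}\ll\eta\ll N^{-3/4}$, the upper bound for analytic losses holds asymptotically for the algorithm itself, while serial SGD with the same learning rate remains trapped for a time exponential in $N\eta$. See Theorem \ref{thm:alg} and Remark \ref{rmk:sgd}.
\end{itemize}
The constants depend on the dimension, and we do not identify the exact constant in the exponent.

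The closest earlier method is that of Bedrossian and Liss \cite{bl}. Under H\"ormander's condition, they proved a spectral gap proportional to the damping for weakly damped and weakly forced conservative systems, such as truncations of the Navier--Stokes equations. Their scaling corresponds to keeping $\ell$ fixed. We follow their outline of a smoothing estimate that is uniform in the speed of the flow, followed by Harris' theorem. The new steps are a positivity estimate with the correct dependence on $\ell$, and a change of the noise that makes the equation elliptic and so covers losses for which H\"ormander's condition fails. Other borrowed tools are credited where they are used.

Section \ref{sec:model} recalls the modified equation and derives its elliptic form. Section \ref{sec:main} states the results. The upper bound is proved in Section \ref{sec:proof}, and the other two theorems in Section \ref{sec:other}.

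\section{An elliptic equation for the probability density of ASGD}
\label{sec:model}

To minimize $f:\R^d\to\R$, ASGD performs the updates
\begin{equation}\label{eq:alg}
 \theta_{k+1}=\theta_k-\eta\big(\nabla f(\theta_{k-\tau_k})+\Sigma Z_k\big).
\end{equation}
Here $\Sigma>0$ is a constant and the sampling errors $Z_k$ are centered with identity covariance. The staleness $\tau_k$ equals $l\ge0$ with probability $(1-\kappa)\kappa^l$. All the variables $Z_k,\tau_k$ are independent. Following \cite{zhu}, we call $N=1/(1-\kappa)$ the expected staleness; it is the mean of $\tau_k+1$. The modified equation of \cite{an}, with constant noise as in \cite{zhu}, is
\begin{equation}\label{eq:sme}
 d\Theta_t=Y_t\,dt+\tau\,dB_t,\qquad dY_t=-\nabla f(\Theta_t)\,dt-\gamma Y_t\,dt,
\end{equation}
with $\gamma=(N\eta)^{-1/2}$ and $\tau=\eta^{3/4}N^{1/4}\Sigma$. Time $t$ corresponds to $N\gamma t$ updates, and
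\[
 \ell^2=\frac{\tau^2}{2\gamma}=\frac{N\eta^2\Sigma^2}{2}.
\]

Assume that $\nabla f$ is smooth and Lipschitz. We measure time in units of $N$ updates by setting
\[
 x_t=\Theta_{t/\gamma},\qquad v_t=Y_{t/\gamma}+\gamma\Theta_{t/\gamma}.
\]
Then
\begin{equation}\label{eq:slow}
 dx_t=(\gamma^{-1}v_t-x_t)\,dt+\sqrt2\,\ell\,dB_t,\qquad
 dv_t=-\gamma^{-1}\nabla f(x_t)\,dt+\sqrt2\,\gamma\ell\,dB_t,
\end{equation}
with the same Brownian motion in both equations. Write $z=(x,v)$ and
\[
 \cT=v\cdot\nabla_x-\nabla f\cdot\nabla_v,\qquad D=(\nabla_x,\gamma\nabla_v),\qquad \Dg=D\cdot D .
\]
The generator of \eqref{eq:slow} is $\cG=\cL+2\gamma\ell^2\,\nabla_x\cdot\nabla_v$, where
\begin{equation}\label{eq:L}
 \cL=\gamma^{-1}\cT-x\cdot\nabla_x+\ell^2\Dg .
\end{equation}
The elliptic operator $\cL$ generates \eqref{eq:slow} with two independent Brownian motions. We denote its Markov semigroup by $P_t$. The next lemma shows that the law of the parameter cannot distinguish the two systems. It is a form of the innovation representation in linear filtering, written as an intertwining \cite{rp}.

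\begin{lemma}\label{lem:lift}
Let $(x_t,v_t)$ solve \eqref{eq:slow}, and let $\Xi$ be an independent centered Gaussian vector with covariance $2\gamma^2\ell^2I_d$. Then $\psi_t=\Law(x_t,v_t+\Xi)$ satisfies $\psi_t=\psi_0P_t$.
\end{lemma}

\begin{proof}
By linearity we may take a deterministic initial point. For $\varphi\in C_c^\infty$ let $K\varphi(x,v)=\E\varphi(x,v+\Xi)$. The operator $K$ commutes with every term of $\cL$ except $\gamma^{-1}v\cdot\nabla_x$. For that term, Gaussian integration by parts gives
\[
 K(v\cdot\nabla_x\varphi)=v\cdot\nabla_xK\varphi+2\gamma^2\ell^2\,\nabla_v\cdot\nabla_xK\varphi .
\]
Hence $K\cL=\cG K$. By It\^o's formula applied to $K\varphi$, the curve $\psi_t$ is a weak solution of the forward equation of $\cL$. It is weakly continuous and has locally bounded second moments. The superposition principle \cite{trevisan} says that such a curve is the family of marginals of a solution of the martingale problem for $\cL$. That solution is unique because the coefficients are Lipschitz.
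\end{proof}

\section{Main results and proof sketch}
\label{sec:main}

The first assumption is in force throughout the paper.

\begin{assumption}\label{as:diss}
The loss $f$ is $C^\infty$, and there are $L,m,b>0$ such that
\[
 \|\nabla^2f(\theta)\|\le L,\qquad \theta\cdot\nabla f(\theta)\ge m|\theta|^2-b\qquad\text{for all }\theta\in\R^d.
\]
\end{assumption}

The second assumption is used only where stated. It says that no component of the gradient has a plateau.

\begin{assumption}\label{as:flat}
For each ball $B\subset\R^d$ there are $K_B,p_B>0$ such that, for all unit vectors $e$, all $s\in\R$ and all $\varepsilon\in(0,1]$,
\[
 \big|\{\theta\in B:\ |e\cdot\nabla f(\theta)-s|\le\varepsilon\}\big|\le K_B\,\varepsilon^{p_B}.
\]
\end{assumption}

Every real-analytic loss that satisfies Assumption \ref{as:diss} also satisfies Assumption \ref{as:flat}; see Proposition \ref{prop:basic}(e). An example is any analytic loss with bounded gradient and Hessian plus a weight decay term. We write $\TV(\mu,\mu')=\sup_S|\mu(S)-\mu'(S)|$.

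\begin{theorem}\label{thm:main}
Let Assumption \ref{as:diss} hold and let $\gamma,\ell\in(0,1]$. Then \eqref{eq:sme} has a unique steady state. If $F$ denotes its $\theta$-marginal, the solution started at $(\theta,y)$ satisfies
\[
 \TV(\Law(\Theta_t),F)\le C(1+|\theta|^2+|y|^2)\,e^{-\mu t},\qquad \mu=\gamma\exp\Big(-\frac{C\Lambda}{\ell^2}\Big),
\]
for all $t\ge0$, in each of the following cases.
\begin{itemize}
\item[(a)] $\Lambda=\log(e/\gamma)$, with $C$ depending only on $d,L,m,b$.
\item[(b)] $\Lambda=1$, if Assumption \ref{as:flat} holds. Here $C$ also depends on $K_B,p_B$ for one ball $B$ determined by $d,L,m,b$.
\end{itemize}
\end{theorem}

All critical points of $f$ lie in the ball $|\theta|^2\le b/m$. Let $t_{\rm mix}$ be the infimum of the times $t$ at which $\TV(\Law(\Theta_t),F)\le1/4$ for all initial points $(\theta,0)$ with $\theta$ in this ball.

\begin{theorem}\label{thm:lower}
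Let Assumptions \ref{as:diss} and \ref{as:flat} hold, and suppose that $f$ has two local minima with positive definite Hessian. There are $c,C>0$, depending only on $f$, such that for all $\gamma,\ell\in(0,1]$,
\[
 c\,\gamma^{-1}e^{c/\ell^2}\le t_{\rm mix}\le\gamma^{-1}e^{C/\ell^2}.
\]
\end{theorem}

For the algorithm \eqref{eq:alg} we set the gradient term to zero when $k-\tau_k<0$. If $\theta_0$ is a critical point, this is the same as taking $\theta_j=\theta_0$ for $j<0$.

\begin{theorem}\label{thm:alg}
Let Assumptions \ref{as:diss} and \ref{as:flat} hold, and let the $Z_k$ be Gaussian. Fix $\theta_0\in\R^d$ and $\ell\in(0,1]$. Let $N\to\infty$ with
\[
 N\eta\to\infty,\qquad N^3\eta^4\to0,\qquad \Sigma^2=2\ell^2/(N\eta^2).
\]
\begin{itemize}
\item[(a)] With $F$ and $C$ as in Theorem \ref{thm:main}(b), the iterates of \eqref{eq:alg} satisfy, for every $s>0$,
\[
 \limsup_{N\to\infty}\TV\big(\Law(\theta_{\lfloor sN\rfloor}),F\big)\le C(1+|\theta_0|^2)\exp\big(-s\,e^{-C/\ell^2}\big).
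\]
\item[(b)] Suppose that $\theta_0$ is a local minimum with positive definite Hessian. For each small $r>0$ there is $c=c(f,r)>0$ such that serial SGD $(\tau_k\equiv0)$, with the same $\eta$ and $\Sigma$, stays within distance $r$ of $\theta_0$ for $\exp(cN\eta/\ell^2)$ updates with probability tending to one.
\end{itemize}
\end{theorem}

\begin{remark}\label{rmk:stale}
{\bf Do longer delays slow down convergence?}
For a loss as in Theorem \ref{thm:lower}, the modified equation needs
\[
 N\exp\Big(\frac{\Theta(1)}{N\eta^2\Sigma^2}\Big)
\]
updates, up to a constant factor. The condition $\gamma\le1$ reads $\eta\ge1/N$, which is the threshold of \cite{zhu} up to a constant. At fixed $\ell$ the count is of order $N$, as in the quadratic case. At fixed $\eta$ and $\Sigma$, it falls from $\exp(\Theta(1/\eta))$ at $N=1/\eta$ to $O(\eta^{-2})$ at $N=2/(\eta\Sigma)^2$.
\end{remark}

\begin{remark}\label{rmk:height}
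{\bf Does the height of the barriers matter?}
Replace $f$ by $Af$ with $A\ge1$. Multiplying time by $\sqrt A$ and dividing $Y$ by $\sqrt A$ restores the loss $f$, replaces $\gamma$ by $\gamma/\sqrt A$, and leaves $\ell$ unchanged. In the original time, Theorem \ref{thm:main}(b) therefore gives the rate $\gamma e^{-C/\ell^2}$ for every $A$. Part (a) gives $\gamma\,(\gamma/(e\sqrt A))^{C/\ell^2}$. By contrast, for the Langevin equation that models serial SGD, the Arrhenius law makes the rate exponentially small in $A$ when there are two wells \cite{fw}. We do not know whether the polynomial loss in (a) can occur.
\end{remark}

\begin{remark}\label{rmk:sgd}
{\bf How much faster than SGD can ASGD be?}
Take $\eta=N^{-4/5}$ in Theorem \ref{thm:alg}. Then ASGD forgets its initial well in $O(N)$ updates, while SGD needs at least $\exp(cN^{1/5})$. This comparison is at equal learning rate, in a regime where the gradient noise is large. The speed is paid for by a wider steady state. For $f=\omega_0^2|\theta|^2/2$, the stationary variance of each coordinate in \eqref{eq:sme} is $\eta\Sigma^2/(2\omega_0^2)+\ell^2$, and the first term is the variance for the modified equation of SGD.
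\end{remark}

We now sketch the proof of Theorem \ref{thm:main}. Normalize $\min f=0$ and set
\[
 H(x,v)=f(x)+\tfrac12|v|^2,\qquad M=M_xM_v=Z^{-1}e^{-H},
\]
where $M_x$ and $M_v$ are probability densities. The density $M$ is not the steady state. It is useful because the fast operator $\cT$ preserves $H$, Lebesgue measure and $M$. We build a curve of densities that leads from a point mass almost to $M$. Along this curve the Hamiltonian flow runs at its true speed, but the diffusivity is raised from $\ell^2$ to $1$. Lemma \ref{lem:smooth} shows that the curve spreads out, and Lemma \ref{lem:hypo} that it approaches $M$. Lemma \ref{lem:cost} bounds the cost, in logarithmic probability, for the true process to follow the curve. The main part of the cost is $\ell^{-2}$ times the entropy produced, weighted by the diffusivity. Raising the diffusivity in dyadic stages keeps this weighted entropy bounded by $C\Lambda$. Any two solutions started in a fixed ball then overlap by $e^{-C\Lambda/\ell^2}$, and Harris' argument finishes the proof.

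\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We prove both cases together. In this section $c,C$ denote positive constants with the dependence allowed in the theorem. In particular, they never depend on $\gamma$ or $\ell$. Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ be the inner product and norm of $L^2(M)$, and put
\[
 \cD_\iota=\Dg-\iota\,DH\cdot D,\qquad \iota\in\{0,1\}.
\]
Fix a smooth nonincreasing function $\chi_0$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $E\ge1$ let $\chi_E=\chi_0(H/E)$. The following elementary facts are proved in Appendix \ref{app}.

\begin{proposition}\label{prop:basic}
Under Assumption \ref{as:diss}, the following hold. The constants in (a)--(d) depend only on $d,L,m,b$.
\begin{itemize}
\item[(a)] $c|z|^2-C\le H\le C(1+|z|^2)$, \ $|x|^2\le C(1+|DH|^2)$, \ $|DH|^2\le C(1+H)$, \ $|\Dg H|\le C$.
\item[(b)] $\cT\chi_E=0$, \ $|D\chi_E|^2+|\Dg\chi_E^2|\le C/E$, \ $|\cD_1\chi_E^2|\le C\mathbf 1_{\{H\ge E\}}$.
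\item[(c)] The function $W=1+f(x)+\frac14|v|^2+\frac14|v-\gamma x|^2$ is comparable to $1+|z|^2$. Both $\cL W$ and $\cG W$ are at most $-cW+C$.
\item[(d)] $\int|x|^4M_x\le C$, and $\operatorname{Var}_{M_x}(g)\le C\int|\nabla g|^2M_x$ for all $g$.
\item[(e)] If $f$ is real-analytic, then Assumption \ref{as:flat} holds.
\end{itemize}
\end{proposition}

The first lemma is a local smoothing estimate. It combines the Fourier splitting of Nash \cite{nash} with velocity averaging \cite{glps,bouchut}, where $x$ plays the role of the velocity.

\begin{lemma}\label{lem:smooth}
Let $\nu,s\in(0,1]$ and $E\ge1$. Let $\rho_s$ be the density at time $s$ of the diffusion generated by $\gamma^{-1}\cT+\nu\Dg$, with an arbitrary initial law. Then
\[
 \log\Big(1+\int_{\{H\le2E\}}\rho_s^2\,dz\Big)\le C_E\Big(\Lambda+\log\frac1{\nu s}\Big).
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $E$. After rescaling time,
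\[
 \partial_t\rho+\Omega\cT\rho=\Dg\rho,\qquad \Omega=(\gamma\nu)^{-1}\ge\gamma^{-1},
\]
and we must estimate $\rho$ at time $\sigma=\nu s$. The solution exists and is smooth for all $t>0$. For $k\ge0$ let $r_k=1-2^{-k-1}$ and
\[
 Q_k=\{|t-\sigma|\le r_k\sigma/2,\ H\le2E+r_k\},\qquad \Phi_k=\int_{Q_k}\rho^2,\qquad B_k=4^k/\sigma .
\]
The $\Phi_k$ form a bounded sequence, since all the $Q_k$ lie in one compact subset of $\{t>0\}$. Choose a smooth function $\zeta$ of $(t,H)$ with values in $[0,1]$, equal to $1$ on $Q_k$, supported in $Q_{k+1}$, and with $|\partial_t\zeta|+|D\zeta|^2+|\Dg\zeta|\le CB_k$. Since $\cT\zeta=0$, the function $u=\zeta\rho$ solves
\begin{equation}\label{eq:u}
 \partial_tu+\Omega\cT u=D\cdot G+G_0,\qquad G=Du-2\rho D\zeta,\qquad G_0=\rho\,(\partial_t\zeta+\Dg\zeta).
\end{equation}
Multiply by $u$ and integrate. The transport term vanishes, and we obtain
\begin{equation}\label{eq:energy}
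 \sup_t\int u^2\,dz+\|Du\|^2\le CB_k\Phi_{k+1},
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(dt\,dz)$. Consequently
\[
 J:=\|u\|^2+\|Du\|^2+\|G\|^2+\|G_0\|^2\le CB_k^2\Phi_{k+1}.
\]

Let $\hat u(\lambda,x,\xi)$ be the unitary Fourier transform of $u$ in $(t,v)$. We claim that, for a constant $a\in(0,1]$ and all $R\ge1$,
\begin{equation}\label{eq:high}
 \int_{|\xi|>R}|\hat u|^2\,d\lambda\,dx\,d\xi\le Ce^{2\Lambda}R^{-a}J .
\end{equation}
In case (a) this follows from $\gamma^2\|\nabla_vu\|^2\le J$.

In case (b), the frequencies $|\xi|>\max\{R,\gamma^{-2}\}$ satisfy $\gamma^2|\xi|^2\ge R$, so they contribute at most $J/R$. For $1\le|\xi|\le\gamma^{-2}$, write $G=(G^x,G^v)$ and divide \eqref{eq:u} by $\Omega$. This gives
\begin{equation}\label{eq:four}
 iq\,\hat u=g_0+\nabla_x\cdot g_1,\qquad q(x)=\lambda/\Omega-\xi\cdot\nabla f(x),
\end{equation}
where
\[
 g_0=-\widehat{v\cdot\nabla_xu}+\Omega^{-1}\big(\hat G_0+i\gamma\,\xi\cdot\hat G^v\big),\qquad g_1=\Omega^{-1}\hat G^x .
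\]
Put $j(\lambda,\xi)=\|\hat u\|_{H^1_x}^2+\|g_0\|_{L^2_x}^2+\|g_1\|_{L^2_x}^2$. In this range $\gamma|\xi|/\Omega\le1$, and $v$ is bounded on the support of $u$. Hence the integral of $j$ over this range is at most $CJ$.

Let $\varepsilon=|\xi|^{-1/4}$ and $\omega=q/(q^2+\varepsilon^2|\xi|^2)$. Since $|\nabla q|\le L|\xi|$, we have $|\omega|+|\nabla\omega|\le C|\xi|^{-1/2}$. Multiplying \eqref{eq:four} by $\omega\bar{\hat u}$ and integrating by parts in $x$ yields
\[
 \int_{\{|q|\ge\varepsilon|\xi|\}}|\hat u|^2dx\le2\int q\omega\,|\hat u|^2dx\le C|\xi|^{-1/2}j .
\]
The function $\hat u$ is supported in $x$ in a ball $B$ that depends only on $E,d,L,m,b$. By Assumption \ref{as:flat}, H\"older's inequality and the embedding $H^1\subset L^{2d/(d-1)}$ (read as $L^\infty$ when $d=1$),
\[
 \int_{\{|q|<\varepsilon|\xi|\}}|\hat u|^2dx\le C\varepsilon^{p_B/d}j .
\]
This proves \eqref{eq:high} with $a=\min\{1/2,\ p_B/(4d)\}$.

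Now take the Fourier transform in both $x$ and $v$. The $x$-frequencies larger than $R$ contribute at most $J/R^2$ to $\|u\|^2$. The frequencies that are at most $R$ in both variables contribute at most $CR^{2d}$, because $\int|u|\,dz\le1$ and $u$ lives on a time interval of length at most one. Therefore
\[
 \Phi_k\le\|u\|^2\le Ce^{2\Lambda}B_k^2R^{-a}\,\Phi_{k+1}+CR^{2d}.
\]
Let $p=4d/a$, and choose $R\ge1$ so that the coefficient of $\Phi_{k+1}$ is $\frac12 4^{-p}$. Then
\[
 \Phi_k\le\tfrac12\,4^{-p}\,\Phi_{k+1}+C(e^\Lambda/\sigma)^p\,4^{pk}.
\]
Since $(\Phi_k)$ is bounded, iteration gives $\Phi_1\le C(e^\Lambda/\sigma)^p$. The lemma follows from \eqref{eq:energy} with $k=0$.
\end{proof}

The second lemma is a hypocoercive estimate for an auxiliary equation whose steady state is $M$. It uses the modified $L^2$ method of \cite{dms}, with position and velocity exchanged. In these exchanged roles $f$ is a general kinetic energy, as in \cite{st}.

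\begin{lemma}\label{lem:hypo}
Let $h_tM$ be the density of the diffusion generated by $\gamma^{-1}\cT+\cD_1$, where $h_0\in C_c^\infty$. Then
\[
 \|h_t-1\|_*\le Ce^{-ct}\|h_0\|_*,\qquad \int_0^\infty\!\!\int\frac{|Dh_t|^2}{h_t}\,M\,dz\,dt\le\log\|h_0\|_*^2 .
\]
\end{lemma}

\begin{proof}
The function $h$ is the bounded solution of $\part_th=-\gamma^{-1}\cT h+\cD_1h$. It is smooth and positive for $t>0$. For $\Psi(h)=h^2$ or $\Psi(h)=h\log h$,
\[
 \frac d{dt}\int\chi_E^2\Psi(h)M=-\int\chi_E^2\Psi''(h)|Dh|^2M+\int\Psi(h)(\cD_1\chi_E^2)M .
\]
By Proposition \ref{prop:basic}(b), the last term vanishes as $E\to\infty$. The choice $h\log h$ and Jensen's inequality give the second assertion. The choice $h^2$ shows that $g=h-1$ satisfies $\frac d{dt}\|g\|_*^2=-2\|Dg\|_*^2$. The same cutoffs allow us to test the equation against any $\zeta$ with $\zeta,\cT\zeta,D\zeta\in L^2(M)$.

Let $\bar g(v)=\int gM_x\,dx$, $g^\perp=g-\bar g$ and $\bar x=\int xM_x\,dx$. Proposition \ref{prop:basic}(d) gives $\|g^\perp\|_*\le C\|Dg\|_*$. Let $\mathcal N=\nabla_v^*\nabla_v=-\Delta_v+v\cdot\nabla_v$, acting on mean-zero functions in $L^2(M_v)$, and define
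\[
 \phi=\mathcal N^{-1}\bar g,\qquad \cA g=(x-\bar x)\cdot\nabla_v\phi .
\]
Expansion in Hermite polynomials shows that $\|\nabla_v\phi\|_*$ and $\|\nabla_v^2\phi\|_*$ are at most $\|\bar g\|_*$. Hence $\|\cA g\|_*+\|D\cA g\|_*\le C\|g\|_*$. Moreover,
\[
 \cT\cA g=\bar g-\sum_{i,j}\big((x-\bar x)_i\,\partial_jf-\delta_{ij}\big)\,\partial_{ij}\phi .
\]
Each coefficient in the sum has zero mean under $M_x$, by integration by parts, and has bounded second moment. Thus
\[
 \langle\cT\cA g,g\rangle_*\ge\|\bar g\|_*^2-C\|g\|_*\|g^\perp\|_* .
\]
On mean-zero functions, the adjoint of $\cA$ is $\cA^*g=\mathcal N^{-1}\nabla_v^*\int(x-\bar x)g^\perp M_x\,dx$. This function depends only on $v$, and $\nabla_v\mathcal N^{-1}\nabla_v^*$ is an orthogonal projection. It follows that $\|\cT\cA^*g\|_*+\|D\cA^*g\|_*\le C\|g^\perp\|_*$. Combining these bounds and using $\gamma\le1$, we get
\begin{align*}
 \gamma\frac d{dt}\langle\cA g,g\rangle_*
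 &=\langle\cT(\cA+\cA^*)g,g\rangle_*-\gamma\langle D(\cA+\cA^*)g,Dg\rangle_*\\
 &\ge\|\bar g\|_*^2-C\|g\|_*\|Dg\|_*\ \ge\ \tfrac12\|g\|_*^2-C\|Dg\|_*^2 .
\end{align*}
For a small constant $\epsilon$, the functional $\|g\|_*^2-\epsilon\gamma\langle\cA g,g\rangle_*$ is comparable to $\|g\|_*^2$, and its derivative is at most $-\frac\epsilon2\|g\|_*^2$. Gr\"onwall's inequality completes the proof.
\end{proof}

The third lemma compares the auxiliary diffusions with the true semigroup $P_t$. It rests on the logarithmic transformation of \cite{nash,fleming}. The two processes have different diffusivities, so their path laws are mutually singular. We compare only their one-time marginals.

\begin{lemma}\label{lem:cost}
Let $\varphi$ be continuous with values in $[\delta,1]$, where $\delta>0$, and let $w(t,z)=\log P_{t_*-t}\varphi(z)$. Suppose that, on a subinterval of $(0,t_*)$, a smooth positive density $\rho_t$ solves the forward equation of $\gamma^{-1}\cT+\nu\cD_\iota$, where $\nu\in(0,1]$. Then, with $\chi=\chi_E$,
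\[
 \frac d{dt}\int w\chi^2\rho\le\frac1{4\ell^2}\int|\beta|^2\rho+|\log\delta|\int|\cD_\iota\chi^2|\,\rho,
\]
where
\[
 \beta=\chi\big[(x,0)-\iota\ell^2DH-(\nu-\ell^2)D(\log\rho+\iota H)\big]+2(\nu+\ell^2)D\chi .
\]
\end{lemma}

\begin{proof}
The function $w$ is smooth for $t<t_*$, takes values in $[\log\delta,0]$, and solves
\[
 \partial_tw+\gamma^{-1}\cT w=x\cdot\nabla_xw-\ell^2\cD_\iota w-\iota\ell^2DH\cdot Dw-\ell^2|Dw|^2 .
\]
Since $\cT\chi=0$,
\begin{align*}
 \frac d{dt}\int w\chi^2\rho
 ={}&\int\chi^2\rho\,\Big(x\cdot\nabla_xw-\iota\ell^2DH\cdot Dw-\ell^2|Dw|^2+(\nu-\ell^2)\cD_\iota w\Big)\\
 &+4\nu\int\rho\chi\,D\chi\cdot Dw+\nu\int\rho w\,\cD_\iota\chi^2 .
\end{align*}
Integration by parts gives
\[
 \int\chi^2\rho\,\cD_\iota w=-\int\rho\chi\,Dw\cdot\big(2D\chi+\chi D(\log\rho+\iota H)\big).
\]
The derivative therefore equals $\int(\beta\cdot\chi Dw-\ell^2|\chi Dw|^2)\rho+\nu\int\rho w\,\cD_\iota\chi^2$. Completing the square proves the lemma.
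\end{proof}

We now combine the three lemmas into a positivity estimate.

\begin{lemma}\label{lem:pos}
For each $r>0$ there are constants $C_r\ge2$ and $C_r'$ with the following property. Let $t_*=C_r\Lambda$, and let $\varphi:\R^{2d}\to[0,1]$ be continuous with $M(\varphi\ge\frac12)\ge\frac12$. Then
\[
 P_{t_*}\varphi(z)\ge\exp(-C_r'\Lambda/\ell^2)\qquad\text{for all }|z|\le r .
\]
The constant $C_r$ may be increased, at the expense of increasing $C_r'$.
\end{lemma}

\begin{proof}
Fix $E$ so large that $\chi=\chi_E$ equals $1$ on $\{|z|\le r\}$ and $|\Dg\chi^2|\le\frac18$. Constants may now depend on $r$. Let $\delta\in(0,\frac12)$ be chosen later, and put $w(t,\cdot)=\log P_{t_*-t}\max\{\varphi,\delta\}$. This function is bounded and continuous on $[0,t_*]\times\R^{2d}$.

\smallskip
\noindent\emph{Step 1: the interval $[0,1]$.}
For $j\ge0$ define
\[
 \nu(t)=\nu_j:=\max\{2^{-j},\ell^2\}\qquad\text{on }I_j=(2^{-j-1},2^{-j}].
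\]
This function has finitely many jumps. Let $\rho_t$ be the density of the diffusion generated by $\gamma^{-1}\cT+\nu(t)\Dg$ and started at $z$. For $t=2^{-j-1}+s\in I_j$, Jensen's inequality and Lemma \ref{lem:smooth} give
\begin{equation}\label{eq:ent}
 \int_{\{H\le2E\}}\rho_t|\log\rho_t|\le C+\log\Big(1+\int_{\{H\le2E\}}\rho_t^2\Big)\le C\Big(\Lambda+j+\log\frac1s\Big).
\end{equation}
Let $\mathcal I(t)=\int\chi^2|D\log\rho_t|^2\rho_t$. On $I_j$ we have
\[
 \frac d{dt}\int\chi^2\rho\log\rho=-\nu_j\mathcal I+\nu_j\int(\Dg\chi^2)\,\rho\log\rho .
\]
Integrate this over $I_j$. Apply \eqref{eq:ent} to the last term and at both endpoints, noting that the left endpoint of $I_j$ is the right endpoint of $I_{j+1}$. The result is $\nu_j\int_{I_j}\mathcal I\,dt\le C(\Lambda+j)$. Since $(\nu_j-\ell^2)^2\le2^{-j}\nu_j$, we obtain
\begin{equation}\label{eq:fisher}
 \int_0^1(\nu-\ell^2)^2\,\mathcal I\,dt\le C\sum_{j\ge0}2^{-j}(\Lambda+j)\le C\Lambda .
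\end{equation}
Now use Lemma \ref{lem:cost} with $\iota=0$. By \eqref{eq:fisher} and the weak convergence of $\rho_t$ to the point mass at $z$ as $t\to0$,
\begin{equation}\label{eq:step1}
 \int w(1,\cdot)\,\chi^2\rho_1\le w(0,z)+\frac{C\Lambda}{\ell^2}+\frac18|\log\delta| .
\end{equation}

\smallskip
\noindent\emph{Step 2: the interval $[1,t_*]$.}
Because $|\Dg\chi^2|\le\frac18$, the mass $m_1=\int\chi^2\rho_1$ lies in $[\frac78,1]$. Starting from $\tilde\rho_1=\chi^2\rho_1/m_1$, let $\tilde\rho_t=h_tM$ evolve under $\gamma^{-1}\cT+\cD_1$. Lemma \ref{lem:smooth} gives $\|h_1\|_*^2\le e^{C\Lambda}$. By Lemma \ref{lem:hypo}, if $C_r$ is large enough, then
\begin{equation}\label{eq:close}
 \|h_{t_*}-1\|_*\le\frac18,\qquad \int_1^{t_*}\!\!\int|D(\log\tilde\rho+H)|^2\tilde\rho\,dz\,dt\le C\Lambda .
\end{equation}
By It\^o's formula, $\frac d{dt}\int H\tilde\rho=\int(\Dg H-|DH|^2)\tilde\rho$. Also $H\ge0$ and $\int H\tilde\rho_1\le2E$. With Proposition \ref{prop:basic}(a), these facts imply
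\[
 \int_1^{t_*}\!\!\int(|x|^2+|DH|^2)\,\tilde\rho\,dz\,dt\le Ct_*\le C\Lambda .
\]
Apply Lemma \ref{lem:cost} to $\tilde\rho$ with $\iota=\nu=1$ and a cutoff $\chi_{E'}$. Integrate in time and let $E'\to\infty$. The terms with derivatives of the cutoff disappear by Proposition \ref{prop:basic}(b), so
\begin{equation}\label{eq:step2}
 \int w(t_*,\cdot)\,\tilde\rho_{t_*}\le\int w(1,\cdot)\,\tilde\rho_1+\frac{C\Lambda}{\ell^2}\le\int w(1,\cdot)\,\chi^2\rho_1+\frac{C\Lambda}{\ell^2}.
\end{equation}
The second inequality uses $w\le0$ and $m_1\le1$.

\smallskip
\noindent\emph{Step 3: the choice of $\delta$.}
By \eqref{eq:close}, the set $\{\varphi<\frac12\}$ has $\tilde\rho_{t_*}$-measure at most $\frac58$. So the left side of \eqref{eq:step2} is at least $\frac58\log\delta-\log2$. Together with \eqref{eq:step1}, this yields
\[
 P_{t_*}\varphi(z)+\delta\ge e^{w(0,z)}\ge\delta^{3/4}e^{-C\Lambda/\ell^2},
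\]
with $C$ independent of $\delta$. Choose $\delta^{1/4}=\frac12e^{-C\Lambda/\ell^2}$. The right side is then $2\delta$, and hence $P_{t_*}\varphi(z)\ge\delta$.
\end{proof}

\paragraph{Completion of the proof of Theorem \ref{thm:main}.}
We use the weighted-distance proof of Harris' theorem from \cite{hm}. By Proposition \ref{prop:basic}(c), $P_tW\le e^{-ct}W+C_1$ for all $t$, with $C_1\ge1$. Choose $r$ such that $\{W\le8C_1\}\subset\{|z|\le r\}$. Take $t_*$ as in Lemma \ref{lem:pos}, large enough that $e^{-ct_*}\le\frac12$, and put $\alpha=\exp(-C_r'\Lambda/\ell^2)$.

If $\varphi:\R^{2d}\to[0,1]$ is continuous, then Lemma \ref{lem:pos} applies to $\varphi$ or to $1-\varphi$. Therefore
\[
 \TV\big(P_{t_*}(z,\cdot),P_{t_*}(z',\cdot)\big)\le1-\alpha\qquad\text{for }|z|,|z'|\le r .
\]
Let $\epsilon=\alpha/(2C_1)$, $S=W(z)+W(z')$, and $\mathsf d(z,z')=(2+\epsilon S)\mathbf 1_{\{z\ne z'\}}$. Couple one step of $P_{t_*}$ from $z\ne z'$ maximally. There are two cases.
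\begin{itemize}
\item If $S\ge8C_1$, the expected new distance is at most $2+\epsilon(S/2+2C_1)\le2+\frac34\epsilon S$. Since $\epsilon S\ge4\alpha$, this is at most $(1-\alpha/6)\,\mathsf d(z,z')$.
\item If $S<8C_1$, it is at most $2(1-\alpha)+\epsilon S/2+\alpha\le(1-\alpha/2)\,\mathsf d(z,z')$.
\end{itemize}
By the Krylov--Bogoliubov argument, $P_t$ has an invariant law $\psi_\infty$, and every invariant law gives $W$ mean at most $C_1$. Iterate the contraction, and use that the distance to $\psi_\infty$ is nonincreasing in time. For every initial law $\psi_0$ this gives
\begin{equation}\label{eq:harris}
 \TV(\psi_0P_t,\psi_\infty)\le C\,\psi_0(W)\,e^{-\alpha t/(6t_*)} .
\end{equation}
In particular $\psi_\infty$ is unique.

The system \eqref{eq:slow} also has an invariant law, by Proposition \ref{prop:basic}(c). By Lemma \ref{lem:lift}, its convolution in $v$ with the law of $\Xi$ must be $\psi_\infty$. Gaussian convolution is injective, so the steady state of \eqref{eq:sme} is unique, and $F$ is the $x$-marginal of $\psi_\infty$.

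Finally, apply \eqref{eq:harris} to $\psi_0=\Law(\theta,y+\gamma\theta+\Xi)$ and take $x$-marginals. We have $\psi_0(W)\le C(1+|\theta|^2+|y|^2)$ and $\alpha/(6t_*)\ge e^{-C\Lambda/\ell^2}$. Returning to the original time multiplies the rate by $\gamma$. \qed

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:alg}}
\label{sec:other}

We keep the rescaled time of \eqref{eq:slow} and write $y_t=Y_{t/\gamma}$. In the variables $(x,y)$ the generator is
\[
 \cG=\gamma^{-1}y\cdot\nabla_x-(\gamma^{-1}\nabla f+y)\cdot\nabla_y+\ell^2\Delta_x .
\]

\paragraph{Proof of Theorem \ref{thm:lower}.}
The upper bound follows from Theorem \ref{thm:main}(b). For the lower bound, translate one of the two minima to the origin. Choose $r$ less than half the distance between the minima, and so small that $\nabla^2f$ is uniformly positive definite on $\{|x|\le r\}$. The function
\[
 U=f(x)-f(0)+\tfrac14|y|^2+\tfrac14|y+\gamma x|^2
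\]
satisfies
\[
 \cG U=-\tfrac12\big(|y|^2+x\cdot\nabla f\big)+\ell^2\big(\Delta f+\tfrac12\gamma^2d\big).
\]
For $|x|\le r$, it follows that $U$ is comparable to $|x|^2+|y|^2$, that $\cG U\le-cU+C\ell^2$, and that $|\nabla_xU|^2\le CU$. Hence, for a small constant $a>0$,
\[
 \cG e^{aU/\ell^2}=\frac a{\ell^2}\big(\cG U+a|\nabla_xU|^2\big)e^{aU/\ell^2}\le a\Big(C-\frac{cU}{2\ell^2}\Big)e^{aU/\ell^2}\le C .
\]
Start the process at $(0,0)$, and let $\sigma$ be the first time that $|x_t|=r$. Dynkin's formula gives $(e^{c/\ell^2}-1)\,\mathbb P(\sigma\le t)\le Ct$. Thus $\mathbb P(\sigma\le t)\le\frac18$ for $t\le c'e^{c/\ell^2}$.

The same argument applies at the other minimum. Up to a time of this form, the laws of $x_t$ from the two starting points are at distance at least $\frac34$. One of them is then at distance more than $\frac14$ from $F$. \qed

\paragraph{Proof of Theorem \ref{thm:alg}.}
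(a) Start the modified equation at $(\theta_0,0)$. By Theorem \ref{thm:main}(b), it suffices to show that the total variation distance between the laws of $(\theta_k)_{k\le sN}$ and $(x_{k/N})_{k\le sN}$ tends to zero. Constants in this part may depend on $s$, $\ell$ and $\theta_0$. We compare both sequences with the averaged chain
\[
 \bar\theta_{k+1}=\bar\theta_k-\eta\big(\Gamma_k(\bar\theta_0,\dots,\bar\theta_k)+\Sigma Z_k\big),\qquad
 \Gamma_k(a_0,\dots,a_k)=\frac1N\sum_{j=0}^k\kappa^{k-j}\nabla f(a_j),
\]
started at $\theta_0$.

Eliminating $y$ shows that $dx_t=b_t(x)\,dt+\sqrt2\,\ell\,dB_t$. The averaged chain is obtained by sampling, at the times $k/N$, the solution of the same equation with drift $\bar b_t$. The two drifts are
\[
 b_t(x)=-N\eta\int_0^te^{-(t-t')}\nabla f(x_{t'})\,dt',\qquad
 \bar b_t(x)=-N\eta\,\Gamma_{\lfloor Nt\rfloor}\big(x_0,x_{1/N},\dots,x_{\lfloor Nt\rfloor/N}\big).
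\]
Proposition \ref{prop:basic}(c) gives $\E(|x_t|^2+|y_t|^2)\le C$. For $|t-t'|\le1/N$ and large $N$, we therefore have
\[
 \E|x_t-x_{t'}|^2\le C\big((N\gamma)^{-2}+N^{-1}\big)\le C/N .
\]
Also $|e^{-(t-t')}-\kappa^{\lfloor Nt\rfloor-\lfloor Nt'\rfloor}|\le C/N$ for $0\le t'\le t\le s$. Comparing the integral with its Riemann sum gives $\E|b_t(x)-\bar b_t(x)|^2\le CN\eta^2$. Both drifts are Lipschitz functionals of the path. By Girsanov's theorem, the relative entropy of the first path law with respect to the second is at most $CN\eta^2$, which tends to zero. By Pinsker's inequality, so does the total variation distance.

Next we compare the algorithm with the averaged chain. Stop both when they leave the ball of radius $r>|\theta_0|$. Fix a history inside this ball. Up to a common affine change of variables, the next step of the averaged chain is $Z_k$, and that of the algorithm is $Z_k+\zeta$, where
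\[
 \zeta=\big(\nabla f(\theta_{k-\tau_k})-\Gamma_k\big)/\Sigma .
\]
The vector $\zeta$ is centered and independent of $Z_k$. Since $\Sigma\to\infty$, we have $|\zeta|\le C_r/\Sigma\le1$ for large $N$. Let $\zeta'$ be an independent copy of $\zeta$. The standard formula for a Gaussian mixture gives
\[
 \chi^2\big(\Law(Z_k+\zeta)\,\big|\,\Law(Z_k)\big)=\E e^{\zeta\cdot\zeta'}-1\le\E(\zeta\cdot\zeta')^2\le C_r\Sigma^{-4}.
\]
This cancellation is also used for stochastic gradient sampling in \cite{das}. By the chain rule, the relative entropy of the stopped algorithm with respect to the stopped averaged chain is at most $C_rN\Sigma^{-4}\le C_rN^3\eta^4$, which tends to zero.

Finally, $\cG W\le C$ shows that $x_t$ leaves the ball before time $s$ with probability at most $C/r^2$. By the first comparison, the averaged chain does so with probability at most $C/r^2+o(1)$. Letting $N\to\infty$ and then $r\to\infty$ proves (a).

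\smallskip
(b) Translate $\theta_0$ to the origin, and suppose that $\nabla^2f\ge m_0I_d$ on $\{|\theta|\le r\}$, with $m_0>0$. For large $N$ we have $\eta L\le\frac12$. Then $|\theta-\eta\nabla f(\theta)|\le(1-\varepsilon)|\theta|$ on this ball, where $\varepsilon=\eta m_0\le\frac12$. Put $V_k=\exp\big(m_0|\theta_k|^2/(2\eta\Sigma^2)\big)$. When $|\theta_k|\le r$, a Gaussian integral and Young's inequality give
\[
 \E[V_{k+1}\mid\theta_k]\le(1-\varepsilon)^{-d/2}V_k^{1-\varepsilon}\le V_k+\varepsilon(1-\varepsilon)^{-d/(2\varepsilon)}\le V_k+C .
\]
Since $\eta\Sigma^2=2\ell^2/(N\eta)$, optional stopping bounds the probability of leaving the ball within $k$ updates by
\[
 (1+Ck)\exp\Big(-\frac{m_0r^2N\eta}{4\ell^2}\Big).
\]
This proves (b) with $c=m_0r^2/8$. \qed

\appendix
\section{The proof of Proposition \ref{prop:basic}}
\label{app}

\noindent(a) Integrating the dissipativity inequality along rays gives $f(x)\ge m|x|^2/3-C$. A minimizer lies in the ball $|x|^2\le b/m$, so the Hessian bound gives $|\nabla f|\le C(1+|x|)$ and $f\le C(1+|x|^2)$. Finally, $m|x|^2-b\le|x||\nabla f|$ implies $|x|^2\le C(1+|\nabla f|^2)$. The stated bounds follow because $\gamma\le1$.

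\medskip
\noindent(b) We have $\cT H=0$. The derivatives of $\chi_E$ are supported in $\{E\le H\le2E\}$, where $|DH|^2\le CE$ by (a). The chain rule gives the stated bounds.

\medskip
\noindent(c) Comparability follows from (a). The operators $\cL$ and $\cG$ have the same first-order part, and a direct computation gives
\[
 (\gamma^{-1}\cT-x\cdot\nabla_x)W=-\tfrac12\big(|v-\gamma x|^2+x\cdot\nabla f\big)\le-cW+C .
\]
The second-order terms are bounded, since $\nabla^2W$ is bounded and $\gamma,\ell\le1$.

\medskip
\noindent(d) The moment bound follows from (a). The function $U=1+|x|^2$ satisfies
\[
 (\Delta-\nabla f\cdot\nabla)U\le-mU+C\mathbf 1_B
\]
for a ball $B$ determined by $d,m,b$. By \cite[Theorem 1.4]{bbcg}, such an inequality with $U\ge1$ implies a Poincar\'e inequality for $M_x$ with constant $(1+CC_B)/m$. Here $C_B$ is the Poincar\'e constant of $M_x$ restricted to $B$. It is bounded, because the oscillation of $f$ on $B$ is bounded.

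\medskip
\noindent(e) For a unit vector $e$, dissipativity gives $e\cdot\nabla f(te)\to\infty$ as $t\to\infty$. So the analytic function $e\cdot\nabla f$ is not constant. At each point $x$ there are therefore a unit vector $e'$ and an order $k\ge1$ with $\partial_{e'}^k(e\cdot\nabla f)(x)\ne0$. This derivative stays bounded away from zero on a neighborhood of $(x,e)$.

If $|g^{(k)}|\ge c$ on an interval, then the set where $|g|\le\varepsilon$ has length at most $C_k(\varepsilon/c)^{1/k}$ \cite{ccw}. Apply this to $g=e\cdot\nabla f-s$ on segments parallel to $e'$, and use Fubini's theorem. This gives the required estimate near $(x,e)$, uniformly in $s$. Finitely many such neighborhoods cover $\overline B\times\mathbb S^{d-1}$. \qed

\end{document}
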